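# Inductive Node-split Cross-Validation at the Sharp Threshold for Counting Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang and Yang proved that Inductive Node-split Cross-Validation (INCV) consistently selects the number of communities of an affiliation stochastic block model without a penalty. Their theorem needs exact recovery of the training labels, balanced estimated clusters, degrees of larger order than $\log n$, and a bounded number of communities. We change the induction and validation steps and remove all four requirements. For a fixed number of communities, a weak form of recovery suffices, even at bounded degree. When the number may grow, we find the sharp threshold. Suppose that every community has at least $m$ nodes, where $\log n\ll m\ll n$, and that the connection probabilities $p>q$ have bounded ratio and stay away from one. With an exhaustive clustering step, our procedure is consistent when $mD(p\|q)\ge(2+\varepsilon)\log(n/m)$, where $D$ is the Bernoulli Kullback–Leibler divergence. With $2-\varepsilon$ in place of $2+\varepsilon$, the worst-case error of every estimator tends to one. We also extend the consistency of the original INCV estimator to bounded degree.

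**Keywords:** cross-validation, stochastic block models, number of communities, sharp threshold

**Mathematics Subject Classification (2020):** 62F12, 62H30, 62C20

## 1 Introduction

Many networks consist of groups whose members connect more often to one another than to outsiders. The stochastic block model (SBM) of Holland et al. (1983) is the standard description of this structure. Most algorithms for fitting it take the number of communities $K^*$ as an input, so this number has to be estimated first.

Several approaches are available. Penalized likelihood was studied by Wang and Bickel (2017), and Cerqueira et al. (2026) prove its consistency for fixed $K^*$ whenever the average degree diverges. Jin et al. (2023) give an optimal stepwise test, also for fixed $K^*$. The non-backtracking spectrum reveals a fixed $K^*$ at bounded degree above the Kesten–Stigum threshold (Bordenave et al., 2018; Le and Levina, 2022). The tests of Lei (2016) and Wu et al. (2026) allow $K^*$ to grow, at rates below $n^{1/6}$. Rush et al. (2023) and Skeja et al. (2026) study the computational limits of counting planted communities.

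Cross-validation (CV) avoids the calibration of a penalty. For the schemes of Chen and Lei (2018), Li et al. (2020) and Wang and Wang (2026), however, the theory excludes only underestimation. The closest work to ours is Zhang, Yang and Yang (2026), abbreviated ZYY. Their INCV clusters a set of training nodes, induces labels on the test nodes, and validates on the edges among test nodes. They prove full consistency for the affiliation SBM under the four requirements listed in the abstract. This leaves open how much signal CV really needs, and whether it needs more than other methods.

We keep the three-step design of ZYY and alter its last two steps. Each training cluster selects only the test nodes most strongly attached to it. A candidate is then scored by the margin between its lowest within-group density and its highest between-group density on held-out edges. We call the procedure margin INCV (M-INCV).

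We prove four results. Theorem 1 shows that, for fixed $K^*$, it suffices for each community to hold a small lead in one training cluster. Theorem 2 is a finite-sample bound for arbitrary $K^*$. Theorem 3, our main result, identifies the minimax threshold for counting communities, including its constant, and shows that M-INCV attains it. It allows up to $o(n/\log n)$ communities of unequal sizes. To our knowledge, this threshold was not known for any method. Theorem 4 weakens the signal and recovery conditions for the unmodified estimator of ZYY.

Two ingredients have earlier sources. High-degree held-out nodes were used as community representatives by Mossel et al. (2016) and Chin and Sly (2020). The boundary $mD=2\log(n/m)$, and the truncated second moment method that we use, appear in the work of Arias-Castro and Verzelen (2014) on detecting one dense subgraph. The same boundary is the large-$K$ form of the upper bound of Banks et al. (2016) for detecting a fixed number of communities. Their lower bound matches it up to a constant factor, and Banks et al. (2018) obtain sharp constants in Gaussian analogues.

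Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2 The Margin INCV Procedure

### 2.1 The Affiliation Block Model

The node set $\mathcal N=[n]$ is partitioned into communities $V_1,\dots,V_{K^*}$, with $K^*\ge2$ and smallest size $n_{\min}$. The entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with mean $p$ inside a community and $q$ between communities, where $0<q<p<1$. All parameters may depend on $n$. Write

$$\Delta=p-q,\qquad \Lambda=\frac{\Delta^2}{p},\qquad D=D(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.$$

### 2.2 The Procedure

Split $\mathcal N$ uniformly at random into a training set $\mathcal N^{(1)}$ of size $n_1=\tau n$ and a test set $\mathcal N^{(2)}$ of size $n_2=(1-\tau)n$. Given the split, the corresponding blocks $A^{(11)},A^{(12)},A^{(22)}$ are independent. Fix an integer $r$ with $2\le r\le n_2$.

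**Clustering.** Any method, possibly randomized, is applied to $A^{(11)}$ and returns a finite list of *candidates*. A candidate of size $K\ge2$ is a tuple $\mathbf S=(S_1,\dots,S_K)$ of subsets of $\mathcal N^{(1)}$. Let $M\ge2$ be a deterministic bound on the number of distinct subsets in the list. The usual choice is one partition for each $K\le K_{\max}$, and then we may take $M=K_{\max}^2$.

**Classification.** For a training set $S$ and a test node $j$, let

$$Y_j(S)=\sum_{i\in S}A_{ij}+\xi_j,$$

where the $\xi_j$ are independent uniform variables on $(0,1)$ that break ties. The *panel* $R(S)$ consists of the $r$ test nodes with the largest scores. Panels may overlap.

**Validation.** For two node sets of equal size, let $d(R,R')$ be the average of $A_{ij}$ over the ordered pairs $(i,j)\in R\times R'$ with $i\ne j$. The *margin* of a candidate with panels $R_k=R(S_k)$ is

$$G(\mathbf S)=\min_k d(R_k,R_k)-\max_{k\ne l}d(R_k,R_l).$$

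> **Algorithm 1: M-INCV**
>
> 1. Split the nodes and compute the candidates from $A^{(11)}$.
> 2. Compute their panels from $A^{(12)}$.
> 3. Compute their margins from $A^{(22)}$, and let $G_{\max}$ be the largest.
> 4. Return the largest size $\hat K$ of a candidate with $G(\mathbf S)\ge G_{\max}/2$. If there is none, return $2$.

There is no charge for complexity: among acceptable candidates, the rule takes the largest. It avoids overfitting because an oversized candidate has two panels led by the same community. This forces its population margin to be at most $\Delta/4$, however large $K^*$ is.

## 3 Consistency and Optimality

### 3.1 A Fixed Number of Communities

*Assumption 1 (Balanced true communities).* $K^*$ is fixed, and $n_{\min}\ge\pi_0n/K^*$ for a constant $\pi_0>0$.

*Assumption 2 (Weak clustering performance).* There is a constant $\eta>0$ such that, with probability tending to one, some candidate of size $K^*$ satisfies, after relabeling,

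$$|S_k\cap V_k|\ge|S_k\cap V_l|+\eta n_1\qquad\text{for all }l\ne k.$$

The constant $\eta$ may be arbitrarily small. Nothing is assumed about the other candidates.

**Theorem 1** (Consistency from weak recovery). *Suppose that Assumptions 1 and 2 hold, and that*

*(i) $n_1\to\infty$ and $\liminf n_1\Lambda>0$;*

*(ii) $r=o(n_2)$ and $r^2\Lambda/\log M\to\infty$.*

*Then $\Pr(\hat K=K^*)\to1$.*

*Remark 1.* Every setting of Theorem 1 and Corollary 1 of ZYY is covered. Their conditions give exact recovery, bounded $M$, $n_1\Lambda\gg\log n$ and $n_2^2\Lambda\gg\log n$. Our conditions then hold with $r=\lceil n_2/\sqrt{\log n}\rceil$.

*Remark 2.* Let $p=a/n$ and $q=b/n$, with $a>b>0$ and $\tau$ fixed. Then (i) and (ii) hold with $r=\lceil n^{2/3}\rceil$ and $K_{\max}=n_1$. For two communities with independent uniform labels, a polynomial-time algorithm labels a fraction bounded above $1/2$ correctly, with probability tending to one, whenever $(a-b)^2>2(a+b)$ (Massoulié, 2014; Mossel et al., 2018). Since

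$$|S_1\cap V_1|-|S_1\cap V_2|=|S_1\cap V_1|+|S_2\cap V_2|-|V_2\cap\mathcal N^{(1)}|,$$

and similarly for $S_2$, this algorithm satisfies Assumption 2 when $\tau(a-b)^2>2(a+b)$. Taking $\tau$ near one, M-INCV is therefore consistent down to the Kesten–Stigum threshold in this model.

### 3.2 A Growing Number of Communities

**Definition 1** (Purity). A set $S$ is *$\rho$-pure* for $V_k$ if $|S\cap V_k|\ge\rho|S|$. A tuple of $K^*$ sets is *$\rho$-pure* if its members are $\rho$-pure for distinct communities.

**Theorem 2** (Finite-sample bound). *Let $n_{\min}\ge m$, $50\le r\le(1-\tau)m/8$ and $0<\varepsilon<1/3$. Suppose that, with probability at least $1-\alpha$, the list contains a $(1-\varepsilon)$-pure candidate whose sets have at least $s$ nodes each, where*

*(i) $s\varepsilon^2\Lambda\ge2$;*

*(ii) $sD(p-2\varepsilon\Delta\,\|\,q+\varepsilon\Delta)\ge\log(200n_2/r)$.*

*Then*

$$\Pr(\hat K\ne K^*)\le\alpha+3K^*e^{-r/20}+2M^2e^{-r^2\Lambda/27500}.$$

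Theorem 2 applies to any clustering method. To obtain a threshold with no assumption on clustering, we restrict the probabilities and supply a specific method.

*Assumption 3 (Comparable probabilities).* For a constant $\kappa>1$, we have $p\le\kappa q$ and $p\le1-1/\kappa$.

Let $m=m_n$ satisfy $m/\log n\to\infty$ and $m/n\to0$, and put $L=\log(n/m)$.

**Definition 2** (Model class). For $c>0$, the class $\Theta_n(c)$ consists of all affiliation SBMs on $n$ nodes that satisfy Assumption 3, $n_{\min}\ge m$ and $mD\ge cL$.

No upper bound is placed on community sizes. For $c>2$, put

$$\zeta=\frac{c-2}{6c},\qquad \tau=1-\zeta,\qquad r=\lfloor\zeta m/8\rfloor,\qquad s_1=\lceil mL\rceil,\qquad s_2=\lceil(1-3\zeta)m\rceil.$$

We ignore the rounding of $\zeta n$. Given $a,b\in[0,1]$, call a set $S$ *dense* if $d(S,S)\ge a$. Let $\mathrm{Search}(U,s)$ scan the dense $s$-subsets of $U$ in a fixed order, keeping $S$ if $d(S,S')<b$ for every $S'$ already kept.

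> **Algorithm 2: Clustering by two searches**
>
> Split $\mathcal N^{(1)}$ at random into $U_1$ and $U_2$, with $|U_1|=\zeta n$. For each $(a,b)\in\{0,1/n,\dots,1\}^2$:
>
> 1. Run $\mathrm{Search}(U_1,s_1)$.
> 2. Delete from $U_2$ every node $j$ with $\sum_{i\in S}A_{ij}\ge b|S|$ for some set $S$ found in Step 1. Call the remainder $U$.
> 3. Run $\mathrm{Search}(U,s_2)$.
> 4. If Steps 1 and 3 found between $2$ and $n$ sets in total, list these sets as one candidate.

Steps 1 and 2 remove very large communities, whose unusually dense subsets could imitate small ones.

**Theorem 3** (Sharp threshold).

*(a) If $c>2$, then M-INCV with Algorithm 2 satisfies*

$$\sup_{\Theta_n(c)}\Pr(\hat K\ne K^*)\to0.$$

*(b) If $c<2$, then, with the infimum taken over all estimators,*

$$\inf_{\tilde K}\sup_{\Theta_n(c)}\Pr(\tilde K\ne K^*)\to1.$$

*Remark 3.* The procedure uses $m$ and $c$, but not $p$, $q$ or $\kappa$. Validation chooses among the pairs $(a,b)$. Holding out data thus costs nothing in the leading constant.

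*Remark 4.* For $K$ communities of equal size, the threshold reads $nD=2K\log K$, and any $K\to\infty$ with $K=o(n/\log n)$ is allowed. The Kesten–Stigum condition behind spectral methods requires $nD$ of order $K^2$. Wu et al. (2026), who treat more general models, require $K^2=o(n^{1/3}p)$.

### 3.3 The Original INCV Estimator

The estimator $\hat K_{\rm INCV}$ of ZYY uses one training partition for each $K\in\{2,\dots,K_{\max}\}$. It assigns every test node to the cluster to which it has the highest average connection. It then fits one within-cluster and one between-cluster probability on $A^{(22)}$, and minimizes over $K$ either the mean squared error (MSE) or the negative log-likelihood.

**Theorem 4** (Original INCV at bounded degree). *Let $K_{\max}\ge K^*$ be fixed and let Assumption 1 hold. For the likelihood objective, let Assumption 3 hold as well. Suppose that, with probability tending to one, the training partition at $K^*$ is $3/4$-pure and, for every $K$, each estimated cluster contains at least a fraction $\pi_0/K$ of both $\mathcal N^{(1)}$ and $\mathcal N^{(2)}$.*

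*There is a constant $C_0$, depending only on $\pi_0$, $K_{\max}$ and (for the likelihood) $\kappa$, such that*

$$n_1\Lambda\ge C_0\quad\text{and}\quad n_2^2\Lambda\to\infty\qquad\Longrightarrow\qquad\Pr(\hat K_{\rm INCV}=K^*)\to1.$$

*Remark 5.* Let $(p,q)=\rho_n(p_0,q_0)$ with $\tau$ fixed. ZYY need exact recovery, together with $n\rho_n\gg\log n$ for the MSE or $n\rho_n\gg(n\log n)^{1/3}$ for the likelihood. Theorem 4 keeps their balance condition but needs only $3/4$-purity and a sufficiently large constant $n\rho_n$.

## 4 Discussion

In the affiliation model, cross-validation without a penalty can count communities at the minimax threshold. The result has three limitations. First, Algorithm 2 is an exhaustive search. Its threshold lies far below the Kesten–Stigum bound, so we do not expect a polynomial-time replacement, although classification and validation are efficient. Second, the panel size $r$ must be supplied, and Theorem 3 uses a known lower bound on community size. Third, we do not treat the critical value $c=2$, the threshold for unbounded $p/q$, or general connectivity matrices. The contribution is theoretical, and we report no numerical experiments.

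## A Proofs

We write "w.h.p." for "with probability tending to one". The positive constants $c'$ and $C$ depend only on the fixed constants of the statement being proved, and may change between lines.

### A.1 Supporting Lemmas

We use Bernstein's inequality and the Chernoff bounds, which also hold for sampling without replacement (Hoeffding, 1963). In particular, an average of $s$ independent Bernoulli variables with overall mean $\mu<t$ is at least $t$ with probability at most $e^{-sD(t\|\mu)}$.

For a node set $R$, let $x_R=(|R\cap V_k|/|R|)_{k\le K^*}$ be its composition, and put $h(R,R')=\langle x_R,x_{R'}\rangle$. Then

$$h(R,R)\le\|x_R\|_\infty.\tag{1}$$

**Lemma A.1.** *For fixed sets $R,R'$ of size $r\ge2$ and $0<\varepsilon\le1$,*

$$|\mathbb E d(R,R')-q-\Delta h(R,R')|\le\Delta/r,$$

$$\Pr\big(|d(R,R')-\mathbb E d(R,R')|\ge\varepsilon\Delta\big)\le2e^{-\varepsilon^2r^2\Lambda/11}.$$

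*Proof.* Let $v=|R\cap R'|/r^2$, so that $v\le\min(h,1/r)$. The mean equals $q+\Delta(h-v)/(1-v)$, and $h-(h-v)/(1-v)=v(1-h)/(1-v)\in[0,v]$.

The density is a weighted average of independent edges, with weights at most $2/(r^2-r)\le4/r^2$. Its variance is therefore at most $4p/r^2$. Since $\varepsilon\Delta\le p$, Bernstein's inequality gives the bound $2\exp(-3\varepsilon^2r^2\Lambda/32)$. $\square$

**Lemma A.2** (Validation). *Let $r\ge50$, and let $\mathcal P$ be the event that the panels of some candidate of size $K^*$ form a $0.95$-pure tuple. Then*

$$\Pr(\hat K\ne K^*,\ \mathcal P)\le2M^2e^{-r^2\Lambda/27500}.$$

*Proof.* Condition on everything except $A^{(22)}$, so that the panels are fixed. Apply Lemma A.1 with $\varepsilon=1/50$ to the at most $M^2$ pairs of panels. Outside an event of the stated probability, every density is within $0.04\Delta$ of $q+\Delta h$. Hence every $G(\mathbf S)/\Delta$ is within $0.08$ of

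$$H(\mathbf S)=\min_kh(R_k,R_k)-\max_{k\ne l}h(R_k,R_l)\le1.$$

A candidate with $0.95$-pure panels has $H\ge0.95^2-0.1>0.8$. Its margin is at least $0.72\Delta$, while $G_{\max}\le1.08\Delta$, so it is accepted. Also $G_{\max}/2\ge0.36\Delta$.

Now take a candidate of size $K>K^*$, and let $u=\min_kh(R_k,R_k)$. Two of its compositions attain their maxima at the same coordinate. By (1), both maxima are at least $u$, so their inner product is at least $u^2$. Thus $H\le u-u^2\le1/4$ and $G\le0.33\Delta$. The candidate is rejected. $\square$

For a node pair $e$, the log-likelihood ratio of Bernoulli$(p)$ to Bernoulli$(q)$ at $A_e$ is

$$\ell_e=D+\theta(A_e-p),\qquad\theta=\log\frac{p(1-q)}{q(1-p)}.$$

If $A_e$ has mean $q$, then $\mathbb Ee^{\ell_e}=1$.

**Lemma A.3.** *Under Assumption 3, $\Lambda/2\le D\le\kappa^2\Lambda$ and $\theta\le2\kappa\Delta/p$. If $A_e$ has mean $p$, then $\mathbb Ee^{u(\ell_e-D)}\le e^{Cu^2D}$ for $0\le u\le1$.*

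*Proof.* We have $D=\int_q^p\frac{p-y}{y(1-y)}\,dy$, and $p/\kappa^2\le y(1-y)\le p$ on $[q,p]$. Next, $\theta\le\Delta/q+\Delta/(1-p)\le2\kappa\Delta/p$. Finally, $u\theta\le2\kappa$, so

$$\log\mathbb Ee^{u\theta(A_e-p)}\le p(e^{u\theta}-1-u\theta)\le Cpu^2\theta^2\le Cu^2D.\qquad\square$$

### A.2 Proof of Theorem 1

The next lemma shows that a small advantage in mean becomes decisive in the upper tail.

**Lemma A.4.** *Assume condition (i) of Theorem 1. Let $X^+$ and $X^-$ each be a sum of $s\le n_1$ independent Bernoulli variables, of which $\nu^\pm$ have mean $p$ and the others mean $q$, where $\nu^+-\nu^-\ge\eta n_1$. Let $Y^\pm=X^\pm+\xi$, with $\xi$ independent and uniform on $(0,1)$. If $0<\Pr(Y^+>t_n)\to0$, then*

$$\psi(t_n):=\frac{\Pr(Y^->t_n)}{\Pr(Y^+>t_n)}\to0.$$

*Proof.* The mass function $f$ of a sum of independent Bernoulli variables is log-concave, so $f(x-1)/f(x)$ is nondecreasing. It follows that

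$$\frac{(1-p)f(x)+pf(x-1)}{(1-q)f(x)+qf(x-1)}$$

is nondecreasing in $x$. Changing one mean at a time from $q$ to $p$, we see that the likelihood ratio of $X^+$ to $X^-$ is nondecreasing. The same holds for $Y^+$ and $Y^-$, and therefore $\psi$ is nonincreasing.

It now suffices to show that every subsequence has a further subsequence with the following property. For each $\varepsilon>0$, there are integers $t'_n$ with $\liminf\Pr(X^+\ge t'_n)>0$ and $\limsup\psi(t'_n)\le\varepsilon$. Indeed, $t_n\ge t'_n$ then holds eventually.

Let $\mu_\pm$ and $\sigma_\pm^2$ be the means and variances of $X^\pm$. Put $g=\mu_+-\mu_-$ and $\sigma=\max(\sigma_+,\sigma_-)$. Then

$$g\ge\eta n_1\Delta\ge c'\sqrt{n_1p}\ge c'\sigma,\qquad g\ge\eta n_1\Lambda\ge c',\qquad|\sigma_+^2-\sigma_-^2|\le g.$$

Pass to a subsequence on which $g/\sigma\to z\in(0,\infty]$ and $\sigma$ either diverges or is bounded.

*Case 1: $z=\infty$.* Take $t'_n=\lceil(\mu_++\mu_-)/2\rceil$. By Chebyshev's inequality, the two tail probabilities tend to $1$ and $0$.

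*Case 2: $z<\infty$ and $\sigma\to\infty$.* Here $\sigma_+/\sigma_-\to1$. Take $t'_n=\lceil\mu_++x\sigma\rceil$. By the central limit theorem, the tails tend to $1-\Phi(x)$ and $1-\Phi(x+z)$. The ratio of the second to the first is below $\varepsilon$ for large $x$.

*Case 3: $z<\infty$ and $\sigma$ is bounded.* Then $g$ and $n_1p$ are bounded, so $p\to0$. Along a further subsequence, $X^\pm$ have Poisson limits with means $\lambda_+>\lambda_-\ge0$. The ratio of their tails at $t$ tends to zero as $t\to\infty$, so a large constant $t'_n$ works. $\square$

*Proof of Theorem 1.* Condition (ii) implies $r\to\infty$ and $n_2\to\infty$. W.h.p., the candidate of Assumption 2 exists and $n_{2k}:=|V_k\cap\mathcal N^{(2)}|\ge c'n_2$ for all $k$. Condition on any sequence of splits and clustering outcomes with these properties, and fix $k$.

Apply Lemma A.4 with $\nu^+=|S_k\cap V_k|$ and $\nu^-=\max_{l\ne k}|S_k\cap V_l|$. The scores $Y_j(S_k)$ are independent. They have the law of $Y^+$ for $j\in V_k$, and are stochastically at most $Y^-$ otherwise.

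Choose $t_n$ with $n_{2k}\Pr(Y^+>t_n)=2r$. This tail probability tends to zero because $r=o(n_2)$. W.h.p., at least $r$ test nodes of $V_k$ score above $t_n$. By the lemma, the expected number of other nodes above $t_n$ is $o(r)$, so w.h.p. there are at most $r/20$ of them. Thus $R(S_k)$ is $0.95$-pure for $V_k$. A union bound over $k$ and Lemma A.2 finish the proof. $\square$

### A.3 Proof of Theorem 2

Each community has at least $8r$ test nodes in expectation. It has fewer than $4r$ with probability at most $e^{-r}$. Condition on a split and a clustering outcome for which all communities have at least $4r$ test nodes and the stated candidate exists.

Fix $k$, and say that a test node $j$ *passes* if $|S_k|^{-1}\sum_{i\in S_k}A_{ij}\ge p-2\varepsilon\Delta$. Nodes pass independently.

For $j\in V_k$, this average has mean at least $p-\varepsilon\Delta$ and variance at most $p/s$. By (i) and Chebyshev's inequality, $j$ passes with probability at least $1/2$. Hence fewer than $r$ nodes of $V_k$ pass with probability at most $e^{-r/2}$.

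For $j\notin V_k$, the mean is at most $q+\varepsilon\Delta$. By (ii), $j$ passes with probability at most $r/(200n_2)$. By the Chernoff bound, at least $r/20$ such nodes pass with probability at most $(e/10)^{r/20}\le e^{-r/20}$.

Outside these two events, every member of $R(S_k)$ passes, and at most $r/20$ members lie outside $V_k$. Sum over $k$ and apply Lemma A.2. $\square$

### A.4 Proof of Theorem 3(a)

It suffices to consider an arbitrary sequence of models in $\Theta_n(c)$. We have $L\to\infty$, $m/L\to\infty$, $K^*\le e^L$ and $m\Lambda\ge c'L$. Moreover,

$$s_2\ge m/2,\qquad s_2D\ge c_1L,\qquad c_1:=(1-3\zeta)c=(c+2)/2>2.\tag{2}$$

Since $\Delta\ge\Lambda\ge c'L/m$, we have $\Delta/\sqrt L\gg1/n$. The grid in Algorithm 2 therefore contains a pair with

$$p-2\Delta/\sqrt L\le a\le p-\Delta/\sqrt L,\qquad b=q+(1/2+o(1))\Delta.$$

Fix this pair. Theorem 2 requires nothing of the other runs.

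**Lemma A.5.** *Let $U$ be a fixed node set and $s\ge m/2$. Suppose that a fixed family $\mathcal A$ of $s$-sets, with $|\mathcal A|\le e^{o(s^2\Lambda)}$, contains all dense $s$-subsets of $U$ w.h.p. Then w.h.p. the sets returned by $\mathrm{Search}(U,s)$ are $(1-o(1))$-pure for distinct communities. These communities include every community with at least $s$ nodes in $U$.*

*Proof.* By Lemma A.1 and a union bound, w.h.p. $d(S,S')=q+\Delta h(S,S')+o(\Delta)$ uniformly over $S,S'\in\mathcal A$. By (1), every dense set is then $(1-o(1))$-pure. Two dense sets satisfy $d(S,S')<b$ exactly when their majority communities differ.

In each community with at least $s$ nodes in $U$, fix $s$ such nodes. Their expected density is $p$. By Lemma A.1, they fail to form a dense set with probability at most $2e^{-s^2\Lambda/(11L)}\le2e^{-c'm}$. As $K^*\le e^L$, all these sets are dense w.h.p. Each is either kept or rejected because a set from the same community was kept earlier. $\square$

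**Lemma A.6.** *Let $U$ be a fixed set containing $O(mL)$ nodes of each community. Then the hypothesis of Lemma A.5 holds for $s=s_2$.*

*Proof.* The number of subsets of $U$ that have at most $s$ nodes and lie in one community is at most $e^L(CL)^s=e^{o(sL)}$.

Call the sets $S\cap V_k$ the *pieces* of an $s$-set $S$, and let $j(S)$ be the number of its nodes outside a largest piece. Since $\binom nj\le e^{jL}(em/j)^j\le e^{jL+m}$,

$$\#\{S\subset U:|S|=s,\ j(S)=j\}\le e^{jL+o(sL)},\tag{3}$$

uniformly in $j$. We claim that, for each fixed $\varepsilon>0$, w.h.p. no dense set has $j(S)\ge\varepsilon s$. The claim then also holds for some sequence $\varepsilon_n\to0$. By (2) and (3), we may take $\mathcal A=\{S:j(S)<\varepsilon_ns\}$.

To prove the claim, fix a small $\delta>0$ and write $\ell(T)=\sum_{e\subset T}\ell_e$. Let $\mathcal G$ be the event that

$$\ell(T)\le D\binom{|T|}2+\delta^2s^2D$$

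for every $T\subset U$ that lies in one community and has at most $s$ nodes. By Lemma A.3, one such inequality fails with probability at most $\exp\{(Cu^2-u\delta^2)s^2D\}$. Choose $u$ to be a small multiple of $\delta^2$. There are only $e^{o(sL)}$ inequalities, so $\mathcal G$ holds w.h.p.

Fix $S$ with $j(S)=j$. At most $1/\delta$ of its pieces have more than $\delta s$ nodes. Let $E_S$ be the set of pairs in $S$ that lie in none of these large pieces. Every node of $S$ has at least $j$ partners outside its own piece, so $|E_S|\ge sj/2$. At most $\delta s^2/2$ pairs of $E_S$ are within-community pairs.

If $S$ is dense, then $\ell(S)\ge D\binom s2-o(s^2D)$, because $\theta\Delta=O(D)$. On $\mathcal G$, subtracting the large pieces gives

$$\sum_{e\in E_S}\ell_e\ge Dsj/2-2\delta s^2D.\tag{4}$$

The expectation of $e^{\ell_e}$ is $1$ for a between-community pair and at most $e^{CD}$ for a within-community pair. By Markov's inequality, (4) has probability at most $\exp(-Dsj/2+C\delta s^2D)$.

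Sum this bound using (3) and $L\le sD/c_1$. The probability that (4) holds for some $S$ with $j(S)\ge\varepsilon s$ is at most

$$s\exp\Big\{-s^2D\Big[\varepsilon\Big(\frac12-\frac1{c_1}\Big)-C\delta-o(1)\Big]\Big\}.$$

This tends to zero when $\delta$ is small enough. $\square$

*Proof of Theorem 3(a).* Since $m\gg L\ge\log K^*$, w.h.p. every community has a fraction $\zeta+o(1)$ of its nodes in $U_1$ and a fraction $1-2\zeta+o(1)$ in $U_2$. Condition on such a split.

*Step 1.* The logarithm of the number of $s_1$-sets is at most $s_1(L+1)=o(s_1^2\Lambda)$. Lemma A.5 thus applies with $\mathcal A$ the family of all $s_1$-subsets of $U_1$. Call a community *found* if a returned set is $(1-o(1))$-pure for it. W.h.p., every community that is not found has at most $2s_1/\zeta=O(mL)$ nodes.

*Step 2.* Condition on a successful outcome of Step 1. The average connection from $j\in U_2$ to a returned set has mean $p-o(\Delta)$ if $j$ belongs to that set's community, and $q+o(\Delta)$ otherwise. By Bernstein's inequality, it falls on the wrong side of $b$ with probability at most $e^{-c's_1\Lambda}\le e^{-c'L^2}$. The expected number of nodes with any such error is at most

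$$ne^{L-c'L^2}=me^{2L-c'L^2}=o(m).$$

Hence, w.h.p., $U$ contains $o(m)$ nodes from found communities, and between $s_2$ and $O(mL)$ nodes from each other community.

*Step 3.* The edges inside $U_2$ are independent of those used so far in this run. Lemmas A.5 and A.6 therefore apply conditionally on $U$. The second search returns one $(1-o(1))$-pure set for each community not yet found. It returns none for a found community, since too few of its nodes remain.

Thus the list contains, w.h.p., a $(1-o(1))$-pure candidate whose sets have at least $s_2$ nodes. We apply Theorem 2 with $s=s_2$ and a small constant $\varepsilon$. Condition (i) holds because $s_2\Lambda\to\infty$. Both partial derivatives of $D(x\|y)$ are $O(\Delta/p)$ on $[q,p]^2$, so

$$s_2D(p-2\varepsilon\Delta\|q+\varepsilon\Delta)\ge(1-C\varepsilon)s_2D\ge2L.$$

As $\log(200n_2/r)=L+O(1)$, condition (ii) holds too. Finally, $r\gg L$, $M\le n(n+1)^2$ and $r^2\Lambda\ge c'mL\gg\log n$. The error bound of Theorem 2 tends to zero. $\square$

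### A.5 Proof of Theorem 3(b)

**Lemma A.7.** *Let $K\to\infty$, with $\bar m=n/K$ satisfying $\bar m/\log K\to\infty$. Suppose that Assumption 3 holds and that $\bar mD\le2(1-4\varepsilon)\log K$ for a fixed $\varepsilon\in(0,1/4)$. Let $P$ be the law of the graph when the labels are independent and uniform on $[K]$. Let $Q$ be the Erdős–Rényi law with edge probability $\bar p=q+\Delta/K$. Then $\mathrm{TV}(P,Q)\to0$.*

*Proof.* Put $w=1/K$, $N=\binom n2$ and $\lambda=\Delta^2/\{\bar p(1-\bar p)\}$. Then $\lambda=O(D)$, so $\bar m\lambda=O(\log K)$ and $\lambda\to0$. Fix $\delta>0$ with $\lambda\delta\bar m\le\frac14\log K$. Call a node set *large* if it has more than $\delta\bar m$ nodes, and *small* otherwise.

*Step 1: truncation.* For a labeling $\sigma$, let $W_\sigma$ be the number of pairs with equal labels. Call $\sigma$ *regular* if its classes have at most $(1+\varepsilon)\bar m$ nodes and $|W_\sigma-wN|\le nK^{-1/4}$. The indicators summed in $W_\sigma$ are pairwise independent, so its variance is at most $n^2/K$. By the Chernoff and Chebyshev inequalities, $\sigma$ is regular w.h.p.

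Let $P_\sigma$ be the law of the graph given $\sigma$. For a node set $T$, let $Z_T$ be the likelihood ratio of edge probability $p$ against $\bar p$ on the pairs inside $T$. Let $\mathcal G_\sigma$ be the event that $Z_T\le K^{(1-2\varepsilon)|T|}$ for every large $T$ contained in a class of $\sigma$.

Let $\sigma$ be regular, and let $T$ be such a set, of size $t$. Under $P_\sigma$, the mean of $\log Z_T$ is

$$\binom t2D(p\|\bar p)\le\frac t2(1+\varepsilon)\bar mD\le(1-3\varepsilon)t\log K.$$

Apply Lemma A.3 to the pair $(p,\bar p)$, with a small constant $u$. The constraint on $T$ fails with probability at most

$$\exp(Cu^2Dt^2-u\varepsilon t\log K)\le K^{-c't}.$$

Hence $P_\sigma(\mathcal G_\sigma^c)\le K4^{\bar m}K^{-c'\delta\bar m}\to0$. Define

$$Z=\mathbb E_\sigma\Big[\mathbf 1\{\sigma\text{ regular}\}\,\mathbf 1_{\mathcal G_\sigma}\frac{dP_\sigma}{dQ}\Big].$$

Then $0\le Z\le dP/dQ$ and $\mathbb E_QZ\to1$. It suffices to prove that $\mathbb E_QZ^2\le1+o(1)$, since then $Z$, and hence $dP/dQ$, converges to $1$ in $L^1(Q)$.

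*Step 2: two fixed labelings.* Let $\sigma,\sigma'$ be regular. A *cell* is an intersection of a class of $\sigma$ with a class of $\sigma'$. For $e=\{i,j\}$, put $y_e=\mathbf 1\{\sigma_i=\sigma_j\}-w$, and define $y'_e$ from $\sigma'$ in the same way. The product of the two likelihood ratios at $e$ has $Q$-expectation $1+\lambda y_ey'_e$.

Let $B$ be the number of pairs lying inside cells, and let $v=2w-w^2$. The sum of $y_ey_e'$ over all other pairs equals

$$w^2N-w(W_\sigma+W_{\sigma'})+vB.$$

Since $\lambda wnK^{-1/4}\to0$, these other pairs contribute a factor at most $e^{-\lambda w^2N+o(1)}e^{\lambda vB}$.

We distribute $e^{\lambda vB}$ over the pairs inside cells, and retain only the truncation constraints on large cells. A small cell of size $t$ then contributes $f(t)=(1+\gamma)^{\binom t2}$, where

$$1+\gamma=\{1+\lambda(1-v)\}e^{\lambda v},\qquad 0\le\gamma=\lambda+O(\lambda^2w)\le2\lambda.$$

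For a large cell $T$ of size $t$, the identity $\mathbb E_QZ_T=1$ gives

$$e^{\lambda v\binom t2}\,\mathbb E_Q\big[Z_T^2\mathbf 1\{Z_T\le K^{(1-2\varepsilon)t}\}\big]\le K^{(1-\varepsilon)t}=:f(t),$$

because $\lambda vt\to0$. Different cells involve disjoint sets of pairs. Dropping the regularity of $\sigma'$, we obtain

$$\mathbb E_QZ^2\le e^{-\lambda w^2N+o(1)}\max_{\sigma\text{ regular}}\ \prod_{U\text{ class of }\sigma}\mathbb E_{\sigma'}\prod_{\text{cells }T\subset U}f(|T|).\tag{5}$$

Here we used that the labels $\sigma'$ are independent across the classes of $\sigma$.

*Step 3: expansion within a class.* Fix a class $U$, so $|U|\le2\bar m$. Expand the factors of the small cells as $\sum_F\gamma^{|F|}$, where $F$ runs over the sets of pairs lying inside small cells.

Each resulting term specifies a collection of disjoint large sets, and a graph $F$ on the remaining nodes with only small components. The term can occur only if $\sigma'$ is constant on each of these sets and components. These events are independent, and each has probability $w^{t-1}$ if it involves $t$ nodes.

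We sum separately over the forest formed by the tree components, over the large sets, and over the components containing a cycle. Dropping the requirement that they be disjoint gives

$$\mathbb E_{\sigma'}\prod_{T\subset U}f(|T|)\le(1+\gamma w)^{\binom{|U|}2}\exp(\Sigma_1+\Sigma_2).\tag{6}$$

Here

$$\Sigma_1=\sum_{T\subset U\text{ large}}K^{(1-\varepsilon)|T|}w^{|T|-1}\le4^{\bar m}K^{1-\varepsilon\delta\bar m}=o(1/K),$$

and $\Sigma_2$ is the sum of $\gamma^{\#\text{edges}}w^{t-1}$ over the connected graphs in $U$ that contain a cycle and have $t\le\delta\bar m$ nodes. Such a graph consists of a spanning tree and at least one more edge. By Cayley's formula,

$$\Sigma_2\le\sum_{3\le t\le\delta\bar m}\binom{|U|}tt^{t-2}(\gamma w)^{t-1}\Big\{(1+\gamma)^{\binom t2}-1\Big\}.$$

The expression in braces is at most $\gamma t^2e^{\gamma t^2/2}\le\gamma t^2K^{t/4}$, by the choice of $\delta$. Also $\binom{|U|}t\le(2e\bar m/t)^t$. Therefore

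$$\Sigma_2\le K\sum_{t\ge3}\big(2e\bar m\gamma K^{-3/4}\big)^t=O(K^{-5/4}\log^3K)=o(1/K).$$

Multiplying (6) over the $K$ classes, the product in (5) is at most $\exp\{\gamma wW_\sigma+o(1)\}$. For regular $\sigma$,

$$\gamma wW_\sigma=\lambda w^2N+O(\lambda^2\bar m^2/K)+O(\lambda\bar mK^{-1/4})=\lambda w^2N+o(1).$$

The leading terms in (5) cancel, so $\mathbb E_QZ^2\le1+o(1)$. $\square$

*Proof of Theorem 3(b).* Since $L/m\to0$, we can choose $p=\sqrt\kappa\,q\to0$ with $mD=cL$. Fix $\beta>1$ with $\beta c<2$, and fix an integer $J$. For $0\le j<J$, put

$$K_j=\lfloor n/(\beta m)\rfloor-j,\qquad\bar p=q+\Delta/K_0,$$

and define $q_j$ by $q_j+(p-q_j)/K_j=\bar p$. Then $q_j\le q$ and $q_j/q\to1$. Thus $(p,q_j)$ satisfies Assumption 3 for large $n$, and

$$mD(p\|q_j)\ge cL,\qquad\frac n{K_j}D(p\|q_j)=(\beta c+o(1))\log K_j.$$

Draw independent uniform labels on $[K_j]$. W.h.p. all $K_j$ classes have at least $m$ nodes, so the model with probabilities $(p,q_j)$ belongs to $\Theta_n(c)$ and has $K^*=K_j$.

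By Lemma A.7, the $J$ resulting graph laws are all within $o(1)$ in total variation of the same Erdős–Rényi law $Q$. For any estimator $\tilde K$, some $j$ has $Q(\tilde K=K_j)\le1/J$. Its worst-case error is therefore at least $1-1/J-o(1)$, uniformly over estimators. As $J$ is arbitrary, the result follows. $\square$

### A.6 Proof of Theorem 4

Condition on everything except $A^{(22)}$. Let $\mathsf E$ and $\mathsf P$ refer to a uniformly chosen pair of test nodes. Let $x$ and $x^*$ indicate that the two nodes have the same estimated label and the same true label, respectively. Put

$$u=\mathsf E[x^*\mid x],\qquad v_K=\mathsf E(x^*-u)^2.$$

By balance, both values of $x$ have probability at least $c'$. The fitted probabilities then have variance $O(p/n_2^2)=o(\Delta^2)$. Hence the fitted value of the pair is $\hat y=q+\Delta\{u+o_P(1)\}$.

Up to a term not depending on $K$, the loss per pair is $-\mathsf Ef(\hat y)$. Here $f(y)=y^2$ for the MSE, and $f(y)=y\log y+(1-y)\log(1-y)$ for the likelihood. The average $\mathsf E\hat y$ is the edge density of $A^{(22)}$, which does not depend on $K$. We may therefore subtract a linear function from $f$ and work with

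$$g(z)=\frac{f(q+\Delta z)-f(q)-f'(q)\Delta z}{\Delta^2f''(q)}.$$

On a fixed neighborhood of $[0,1]$ we have $1/C\le g''\le C$, using Assumption 3 for the likelihood. Also $g(0)=g'(0)=0$. Thus INCV minimizes $\mathsf Eg(x^*)-\mathsf Eg(u)+o_P(1)$. Expanding $g(x^*)$ about $u$, the linear term has mean zero, so

$$v_K/C\le\mathsf Eg(x^*)-\mathsf Eg(u)\le Cv_K.\tag{7}$$

For $K=K^*$, a test node is misclassified only if one of its $K^*$ average connections deviates from its mean by at least $\Delta/4$. By Chebyshev's inequality, this has probability at most $16K^{*2}/(\pi_0C_0)$. These events are independent given the training step, and $n_2\to\infty$. Consequently,

$$v_{K^*}\le\mathsf P(x\ne x^*)\le\frac{32K^{*2}}{\pi_0C_0}+o_P(1).$$

For $K\ne K^*$, consider the intersections of true communities with estimated clusters in the test set. W.h.p., the largest intersection in each community, and the largest in each cluster, has at least $\pi_0n_2/(2K_{\max}^2)$ nodes.

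If $K<K^*$, two communities have their largest intersections in the same cluster. Both outcomes $(x,x^*)=(1,1)$ and $(1,0)$ then have probability at least $c'$.

If $K>K^*$, two clusters have their largest intersections in the same community, which gives $\mathsf P(x=0,x^*=1)\ge c'$. The largest intersection of any other community lies outside at least one of these two clusters, which gives $\mathsf P(x=0,x^*=0)\ge c'$.

In either case $v_K\ge c'/2$, with $c'$ depending only on $\pi_0$ and $K_{\max}$. By (7), $K^*$ is w.h.p. the unique minimizer once $C_0$ is large enough. $\square$

## References

Arias-Castro, E. and Verzelen, N. (2014). Community detection in dense random networks. *Ann. Statist.* 42.

Banks, J., Moore, C., Neeman, J. and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. *COLT*.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64.

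Bordenave, C., Lelarge, M. and Massoulié, L. (2018). Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.* 46.

Cerqueira, A., Leonardi, F. and Matias, C. (2026). Sharp penalization for stochastic block model order estimation. arXiv:2612.10641.

Chen, K. and Lei, J. (2018). Network cross-validation for determining the number of communities in network data. *J. Amer. Statist. Assoc.* 113.

Chin, B. and Sly, A. (2020). Optimal recovery of block models with $q$ communities. arXiv:2010.10672.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Holland, P., Laskey, K. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* 5.

Jin, J., Ke, Z. T., Luo, S. and Wang, M. (2023). Optimal estimation of the number of network communities. *J. Amer. Statist. Assoc.* 118.

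Le, C. M. and Levina, E. (2022). Estimating the number of communities by spectral methods. *Electron. J. Stat.* 16.

Lei, J. (2016). A goodness-of-fit test for stochastic block models. *Ann. Statist.* 44.

Li, T., Levina, E. and Zhu, J. (2020). Network cross-validation by edge sampling. *Biometrika* 107.

Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *STOC*.

Mossel, E., Neeman, J. and Sly, A. (2016). Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.* 26.

Mossel, E., Neeman, J. and Sly, A. (2018). A proof of the block model threshold conjecture. *Combinatorica* 38.

Rush, C., Skerman, F., Wein, A. S. and Yang, D. (2023). Is it easier to count communities than find them? *ITCS*.

Skeja, A., Gutiérrez Espinoza, D., Skerman, F. and Wein, A. S. (2026). Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.

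Wang, Y. X. R. and Bickel, P. J. (2017). Likelihood-based model selection for stochastic block models. *Ann. Statist.* 45.

Wang, Z. and Wang, J. (2026). Fission cross-validation for binary networks. arXiv:2612.01092.

Wu, Y., Ding, X., Zhang, J., Lan, W. and Tsai, C.-L. (2026). A spectral inference method for determining the number of communities in networks. arXiv:2603.04315.

Zhang, L., Yang, B. and Yang, Y. (2026). Inductive node-split cross-validation in networks.
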